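# Inadmissibility of Sample Average Approximation in Multistage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

Sample average approximation (SAA) turns data into a policy by solving a dynamic program for the empirical distribution. Alternatives such as model predictive control typically do better out-of-sample for some distributions and worse for others. We ask whether SAA can be improved for all distributions at once. For two-stage problems with unique SAA solutions it cannot, but for multistage problems it can.

When the noise takes finitely many values and the out-of-sample value is smooth and nondegenerate, we define a curvature. If this is not identically zero then, for all large sample sizes, a reweighting of the scenarios is never worse than SAA and is better for every distribution of full support. For the inventory problem of Keehan, Philpott and Anderson, with bounded prices and Lipschitz marginal storage cost, we show that SAA is inadmissible over all price distributions for all large sample sizes, unless storage never pays. An explicit example with three prices needs only three samples. Finally, for any finite range of sample sizes starting at three, we construct a three-stage problem in which the regret of SAA exceeds that of model predictive control by any prescribed factor, for every nondegenerate distribution on $[0,1]$.

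Keywords: multistage stochastic optimization, sample average approximation, model predictive control, admissibility

## 1 Introduction

The distribution of the noise in a stochastic control problem is seldom known. Given $N$ samples, a standard response is to assign each of them probability $1/N$ and solve the resulting dynamic program. We call this *sample average approximation* (SAA). A cheaper method, *model predictive control* (MPC), replaces future noise by the sample mean. Either policy is then used on the true problem, and can be judged by its out-of-sample value averaged over the sample.

Keehan, Philpott and Anderson [11] compare these methods on the problem of selling an inventory at random prices. They find that MPC can win when prices are skewed to the right, and give a left-skewed example in which it loses. Distributionally robust methods behave similarly, in that the direction in which SAA should be adjusted depends on the unknown distribution [2, 8]. For smooth problems, perturbations of SAA that use no side information cannot improve the leading term of its regret [12, 13]. These results leave a basic question open:

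> Can the same $N$ samples be used so as to do at least as well as SAA for every distribution, and better for some?

If so, SAA is *inadmissible*, as the sample mean is in Stein's example [16]. Uniform improvements are known in optimization under parametric assumptions, such as exponential demand [14] or Gaussian coefficients [7], and Albert et al. [1] obtain asymptotic improvements in pricing models. Basu, Nguyen and Sun [3] prove admissibility for some static Gaussian problems. We are not aware of an earlier finite-sample, distribution-free inadmissibility theorem for dynamic programming.

The answer separates two-stage from multistage problems. In a two-stage problem with unique SAA solutions, no such improvement exists for any $N$. In a multistage problem the distribution plays a second role, because it determines how much each decision matters. We show that this can be exploited without knowing the distribution.

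Our first main result, Theorem 4, concerns smooth, nondegenerate control problems with finitely many outcomes. If a certain curvature is not identically zero, then for all large $N$ one can change the scenario probabilities, solve the same dynamic program, and gain at least order $N^{-2}$ for every distribution of full support while losing for none. The second, Theorem 11, concerns the inventory problem of [11] with prices in a bounded interval and Lipschitz marginal cost. Unless storage never pays, for all large $N$ there is a policy of the same form as the SAA policy that is no worse for any price distribution, and better for all those of full support. These gains are small. Proposition 12 shows that in other problems MPC itself can dominate SAA by an arbitrarily large factor, over any prescribed finite range of sample sizes $N\ge3$.

Several ingredients have precedents. Hartigan [10] shows that maximum likelihood is asymptotically inadmissible, under Kullback–Leibler loss, when it corresponds to no prior. Our curvature measures an obstruction of this kind. Berger [4] and Brown [6] prove inadmissibility for estimation losses with parameter-dependent weights. We solve the differential inequality that arises by taking commutators, following Gromov's algebraic treatment of underdetermined equations [9, Section 2.3.8]. The main work is to obtain an exact inequality at a finite sample size, including at degenerate distributions, while keeping the policy feasible.

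Section 2 sets out the problem, treats the two-stage case and records two identities. Section 3 studies scenario weights. Section 4 introduces the inventory problem and gives a closed-form improvement for three prices, and Section 5 treats arbitrary bounded prices. Section 6 contains the MPC example, and Section 7 discusses the limits of the results.

## 2 Stochastic optimal control

As in [11], we consider

$$\text{SOC:}\qquad \sup\ \mathbb E\left[\sum_{t=0}^\infty\beta^tC(x^t,x^{t+1},\tilde\xi^t)\right]\quad\text{subject to}\quad x^{t+1}\in\mathcal Y(x^t).$$

Here $\beta\in(0,1)$, the state $x^0$ is given, and $C$ is bounded. The variables $\tilde\xi^t\in\Xi$ are independent with distribution $P$, and $x^{t+1}$ is chosen after $\tilde\xi^t$ is seen.

We are given a further independent sample $\tilde\xi_1,\dots,\tilde\xi_N$ from $P$, with empirical distribution $\hat P$. A *rule* assigns a policy to each sample, and SAA assigns the policy that is optimal for $\hat P$. The *performance* of a rule at $P$ is the objective value of its policy under $P$, averaged over the sample. Its *regret* is the optimal value minus its performance, and its *gain* is its performance minus that of SAA.

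We call SAA *inadmissible* over a family of distributions if some rule has non-negative gain throughout the family and positive gain somewhere. Otherwise it is *admissible*. The rules we construct fix their policy in advance and never re-estimate the distribution.

### 2.1 Two-stage problems

In a two-stage problem a decision $y$ is taken before any noise is seen. It earns a bounded reward $G(y,\tilde\xi)$, which includes the optimal recourse. The following is an instance of the stepwise Bayes argument [5, 15].

**Proposition 1.** *Suppose the SAA solution of a two-stage problem is unique for every sample. Then, for every $N$, SAA is admissible over any family that contains the finitely supported distributions on $\Xi$.*

*Proof.* Take a rule that differs from SAA on a non-empty set $S$ of samples. Among the sets of values taken by members of $S$, let $E$ be minimal under inclusion. For $P$ supported on $E$ the gain is

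$$\sum_{s}g_s(P)\prod_{\xi\in E}P(\xi)^{n_s(\xi)}.$$

The sum is over the members of $S$ with values in $E$, and by minimality all their counts $n_s(\xi)$ are positive. Each $g_s$ is affine, and $g_s(n_s/N)<0$ by uniqueness.

If $E$ is a single point we are done. Otherwise integrate over the simplex against $\prod_\xi P(\xi)^{-1}$. The Dirichlet distribution with parameter $n_s$ has mean $n_s/N$, so each term gives a positive multiple of $g_s(n_s/N)$. Hence the gain is negative for some $P$. □

### 2.2 Two identities

Fix a bounded measurable $f:\Xi\to\mathbb R^k$ and write $\mu(P)=\mathbb E_P[f(\tilde\xi)]$. Let $P^\eta$ have density proportional to $e^{\eta\cdot f}$ with respect to $P$. For a function $H$ of the distribution, define

$$\partial_iH(P)=\frac{\partial}{\partial\eta_i}H(P^\eta)\Big|_{\eta=0}.$$

These operators commute. We write $\partial^\alpha$ for their products, and count a function as its own derivative of order zero.

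We say that $H$ has *kernel* $h$ if $h$ is bounded and $H(P)=\mathbb E_P[h(\tilde\xi_1,\dots,\tilde\xi_r)]$ for all $P$. If $r\le N$, differentiating under the expectation gives

$$\partial_iH(P)=\mathbb E\Big[h\sum_{n=1}^r\big(f_i(\tilde\xi_n)-\mu_i(P)\big)\Big]=N\,\mathbb E\big[h\,\big(\mu_i(\hat P)-\mu_i(P)\big)\big].\tag{1}$$

Given functions $b_1,\dots,b_k$ of $P$, put

$$D_iU=\partial_iU-b_iU,\qquad\kappa_{ij}=\partial_jb_i-\partial_ib_j.$$

We call $\kappa$ the *curvature* of $b$. Below, the leading term of a gain will take the form $-\sum_lD_lU_l$, so we need to know which functions can be written in this way.

**Lemma 2.** *For every multi-index $\alpha$ and smooth $\Psi$ there are $U_1,\dots,U_k$ with*

$$(\partial^\alpha\kappa_{ij})\Psi=\sum_lD_lU_l.$$

*Each $U_l$ is a linear combination of terms consisting of one derivative of $\Psi$ multiplied by derivatives of $b_1,\dots,b_k$. The form of this expression does not depend on $\Psi$ or $b$.*

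*Proof.* Expanding shows that $\kappa_{ij}\Psi=D_i(D_j\Psi)-D_j(D_i\Psi)$, which is the case $\alpha=0$. If the statement holds for $u=\partial^\alpha\kappa_{ij}$, write

$$(\partial_lu)\Psi=D_l(u\Psi)-u\,D_l\Psi.$$

The first term has the required form. For the second, apply the inductive hypothesis with $D_l\Psi$ in place of $\Psi$. □

## 3 Comparing scenario weights

In this section $\Xi$ has $k+1$ points, labelled $0,\dots,k$, and $f_i$ is the indicator of outcome $i$. We identify $P$ with the point $(P_1,\dots,P_k)$ of a simplex $\Delta$, and write $P_0=1-\sum_{i\ge1}P_i$. Then $\partial_i=\sum_j\Sigma_{ij}\,\partial/\partial P_j$, where $\Sigma=\operatorname{diag}(P)-PP^\top$.

For each $Q\in\Delta$ choose an optimal policy, and let $J(Q,P)$ be its value under $P$. Subscripts on $J$ denote derivatives evaluated at $Q=P$. They are taken with respect to $Q$ before a semicolon, and with respect to $P$ after it.

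**Assumption 1.**

*(i) $J$ has an infinitely differentiable extension to a neighbourhood of $\Delta\times\Delta$.*

*(ii) The matrix $A(P)=(-J_{ij})$ is positive definite for every $P\in\Delta$.*

Part (ii) says that a small error in the probabilities has a quadratic cost. Define

$$v_i=\tfrac12\sum_{j,l}\Sigma_{jl}J_{i;jl},\qquad b=A^{-1}v,\tag{2}$$

and let $D_i$ and $\kappa$ be as in Section 2.2. In a two-stage problem $J$ is affine in $P$, so $b=0$.

A *correction* is a function $h:\Xi^r\to\mathbb R^k$ of the first $r$ samples such that $\hat P+h/N\in\Delta$ for all samples and all $N\ge r$. Its rule solves the dynamic program with probabilities $\hat P+h/N$.

**Lemma 3.** *Under Assumption 1, let $h$ be a correction with mean $H(P)$, and let $U=AH$. Uniformly over $\Delta$, its gain multiplied by $N^2$ is*

$$-\sum_iD_iU_i-\tfrac12\mathbb E[h^\top Ah]+O\big(N^{-1/2}\,\mathbb E|h|\big).$$

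*Proof.* Optimality gives $J_i=0$ in the interior of $\Delta$, and hence on $\Delta$. Let $e=\hat P-P$. By Taylor's theorem,

$$N^2\big(J(\hat P+h/N,P)-J(\hat P,P)\big)=N\sum_ih_i\Big(-(Ae)_i+\tfrac12\sum_{j,l}J_{ijl}e_je_l\Big)-\tfrac12h^\top Ah+O\big(|h|(N|e|^3+|e|+N^{-1})\big).$$

Conditional on the first $r$ samples, $\mathbb E[ee^\top]=\Sigma/N+O(N^{-2})$ and $\mathbb E|e|^3=O(N^{-3/2})$. By (1), up to the stated error the first term has expectation

$$-\sum_{i,j}A_{ij}\partial_jH_i+\tfrac12\sum_{i,j,l}H_iJ_{ijl}\Sigma_{jl}.\tag{3}$$

Differentiating the identity $J_i=0$ twice gives $J_{ijl}+J_{ij;l}+J_{il;j}+J_{i;jl}=0$. Also $\sum_j\partial_jA_{ji}=-\sum_{j,l}\Sigma_{jl}(J_{ijl}+J_{ij;l})$. It follows that

$$\sum_j\partial_jA_{ji}+\tfrac12\sum_{j,l}J_{ijl}\Sigma_{jl}=v_i.$$

Thus (3) equals $-\sum_j\partial_jU_j+v\cdot H$, and $v\cdot H=b\cdot U$. □

**Theorem 4.** *Let Assumption 1 hold.*

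*(i) If $\kappa$ is not identically zero, there are a correction $h$ and constants $\gamma>0$, $\ell$ and $N_0$ such that, for all $N\ge N_0$ and all $P\in\Delta$, the gain is at least*

$$\gamma N^{-2}(P_0P_1\cdots P_k)^\ell.$$

*In particular SAA is inadmissible over $\Delta$ for every $N\ge N_0$.*

*(ii) If $\kappa$ is identically zero, there is an $\ell$ with the following property. If a non-zero correction vanishes unless each outcome occurs at least $\ell$ times among its arguments, then at some $P$ its gain is negative for all large $N$.*

*Proof.* (i) Choose a rational interior point $P^*$, a closed ball around it, and indices $i,j$ such that $\kappa_{ij}$ has no zero in the ball. Let $M$ be a multiple of the denominators of $P^*$, and put

$$\Pi(P)=\prod_{l=0}^kP_l^{MP^*_l}.$$

Then $\partial_l\Pi=M(P_l^*-P_l)\Pi$. For $U'=(P-P^*)\Pi$ we obtain

$$-\sum_lD_lU'_l=\Pi\,\big(M|P-P^*|^2+O(1)\big),$$

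where the $O(1)$ term does not depend on $M$. Fix $M$ so that this is at least $\Pi$ outside the ball.

Lemma 2, applied to $\Psi=-\Lambda\kappa_{ij}\Pi$ for a constant $\Lambda>0$, gives $U''$ with $-\sum_lD_lU''_l=\Lambda\kappa_{ij}^2\Pi$. For large $\Lambda$, the sum $U=U'+U''$ therefore satisfies $-\sum_lD_lU_l\ge\Pi$ on all of $\Delta$. Moreover $U=\Pi AZ$ for some $Z$ that is smooth on $\Delta$.

The map $Z\mapsto-\Pi^{-1}\sum_lD_l(\Pi AZ)_l$ is a first-order differential operator with bounded coefficients. We may thus replace $Z$ by a polynomial that is close to it in $C^1(\Delta)$, retaining the lower bound $\Pi/2$.

Every polynomial in $P$ has a kernel. Let $h^\circ$ be the indicator that the first $M$ samples form one fixed string with counts $MP^*$, multiplied by a kernel for $Z$ evaluated on subsequent samples. Its mean is $\Pi Z$, and both $\mathbb E|h^\circ|$ and $\mathbb E|h^\circ|^2$ are $O(\Pi)$. When $h^\circ\ne0$, every outcome has empirical probability at least $1/N$. Hence $h=\epsilon h^\circ$ is a correction for small $\epsilon>0$. By Lemma 3 its gain is at least

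$$N^{-2}\Pi\,\big(\epsilon/2-O(\epsilon^2)-O(N^{-1/2})\big).$$

Fix $\epsilon$ small, and then take $N$ large. Since $\Pi\ge(P_0\cdots P_k)^M$, the result follows.

(ii) Parametrize the interior of $\Delta$ by $\eta_i=\log(P_i/P_0)$, so that $\partial_i=\partial/\partial\eta_i$. As $\kappa=0$, there is a positive function $\rho$ with $b_i=-\partial_i\log\rho$. It grows at most exponentially in $\eta$ because $b$ is bounded.

The polynomial $H$ is divisible by $(P_0\cdots P_k)^\ell\le e^{-\ell\|\eta\|_\infty}$. For sufficiently large $\ell$, integration by parts gives

$$\int\rho\sum_iD_iU_i\,d\eta=\int\sum_i\partial_i(\rho U_i)\,d\eta=0.$$

So $-\sum_iD_iU_i\le0$ at some interior $P$. There $\mathbb E[h^\top Ah]>0$, and Lemma 3 completes the proof. □

For an example with $k\ge2$, suppose goods are produced at a random cost and sold in the next stage. Let $\mathcal Y(x)=[0,2]^k$ and

$$C'(x,y,\xi)=\sum_{i=1}^k\left(x_if_i(\xi)-\frac{y_i^2}{2g_i(\xi)}\right),\tag{4}$$

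where $g_1=2$ at outcome $0$ and all other values of the $g_i$ equal $1$. The policy for $Q$ is $y_i=\beta g_i(\xi)Q_i$, so

$$J(Q,P)=J(P,P)-\frac{\beta^2}{2(1-\beta)}\sum_i\mathbb E_P[g_i]\,(Q_i-P_i)^2.$$

Assumption 1 holds, and (2) gives $b_i=\partial_i\log\mathbb E_P[g_i]$. Therefore

$$\kappa_{12}=\partial_1\partial_2\log(1+P_0)=P_0P_1P_2\,\frac{2+P_0}{(1+P_0)^2},$$

which is positive in the interior of $\Delta$.

The hypotheses of Theorem 4(i) persist under small $C^4$ perturbations of $J$. They can also be produced by an arbitrarily small addition to any smooth problem.

**Corollary 5.** *Let $k\ge2$ and let SOC satisfy Assumption 1(i). Adjoin the problem (4), with its own state and with reward multiplied by $s>0$. For all but finitely many $s$, the combined problem satisfies the hypotheses of Theorem 4(i).*

*Proof.* Use primes for the quantities belonging to (4). Optimality makes $A$ positive semidefinite, so $A+sA'$ is positive definite. The combined problem has $b=(A+sA')^{-1}(v+sv')$. At a fixed interior $P$, its curvature $\kappa_{12}$ is a rational function of $s$ that tends to $\kappa'_{12}>0$ as $s\to\infty$. It therefore has finitely many zeros. □

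## 4 A stochastic inventory control problem

The inventory problem of [11] is

$$\text{SIC:}\qquad\max\ \mathbb E\left[\sum_{t=0}^\infty\beta^t\big(\tilde p^t(x^t-x^{t+1})-C(x^{t+1})\big)\right]\quad\text{subject to}\quad0\le x^{t+1}\le x^t.$$

Here $x^0>0$, the prices $\tilde p^t$ are independent with distribution $P$, and $C$ now denotes a storage cost.

**Assumption 2.** *Prices lie in $[0,B]$. The cost $C$ is increasing and strictly convex, and its derivative $c$ is Lipschitz on $[0,x^0]$ with constant $L$.*

A *target* is a non-increasing function $y:[0,B]\to[0,x^0]$. Its policy is $x^{t+1}=\min\{x^t,y(p^t)\}$. Put

$$\theta_P(p)=\beta\,\mathbb E_P[(\tilde p-p)_+]-(1-\beta)p.$$

This function decreases at a rate between $1-\beta$ and $1$. By [11, Proposition 5], the optimal policy for $P$ has the target obtained by projecting $\theta_P(p)$ onto $[c(0),c(x^0)]$ and applying $c^{-1}$. Taking $P=\hat P$ gives the SAA target $y_{\mathrm S}$.

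The constraints of SIC bind, so Assumption 1 fails in general. We use an exact formula instead.

**Lemma 6.** *Under Assumption 2, let $\tilde m^t=\max\{\tilde p^0,\dots,\tilde p^t\}$. The value of a target $y$ is*

$$x^0\,\mathbb E[\tilde p]+\sum_{t=0}^\infty\beta^t\,\mathbb E\big[\theta_P(\tilde m^t)\,y(\tilde m^t)-C(y(\tilde m^t))\big].\tag{5}$$

*Proof.* Monotonicity gives $x^{t+1}=y(m^t)$, and a sale occurs only when $p^t=m^t$. The discounted revenue is therefore

$$\sum_t\beta^tm^t(x^t-x^{t+1})=p^0x^0+\sum_t\beta^t(\beta m^{t+1}-m^t)\,y(m^t).$$

Given the first $t+1$ prices, the expectation of $\beta\tilde m^{t+1}-m^t$ is $\theta_P(m^t)$. □

Each value $y(p)$ thus solves its own static problem, but these problems carry weights that depend on $P$.

### 4.1 Three prices

Suppose there are two ordinary prices $a_1<a_2$ and a spike $a_3$. Put $g=a_2-a_1$ and $s=a_3-a_2$, and let $n_j$ count the samples equal to $a_j$.

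**Proposition 7.** *Let $C(x)=x^2/2$, $x^0\ge g+s$ and $g\le\beta^2s/6$. Suppose $N\ge3$ and $2N(1-\beta)a_2\le\beta s$. With $\epsilon=\beta^2s/(8N)$, add to $y_{\mathrm S}(a_1)$ and $y_{\mathrm S}(a_2)$ the amounts*

$$h_1=\epsilon\,\frac{n_2n_3}{N(N-1)},\qquad h_2=-\epsilon\,\frac{n_1n_3}{N(N-1)}\left(1-\frac{5\beta}6+\frac{2\beta}3\,\frac{n_3-1}{N-2}\right).$$

*For every distribution on the three prices, the gain is at least $\beta^4s^2P_1P_2P_3/(192N^2)$.*

*Proof.* If either amount is non-zero then $1\le n_3\le N-1$. The hypotheses then give

$$\epsilon\le\theta_{\hat P}(a_2)\le\theta_{\hat P}(a_1)\le x^0-\epsilon.$$

Since $h_1\ge0\ge h_2$, $|h_j|\le\epsilon$ and $y_{\mathrm S}(a_3)=0$, the new values form a target.

Put $q_1=1-\beta P_1$ and $q_2=1-\beta+\beta P_3$. Summing geometric series, the weights of $a_1$ and $a_2$ in (5) are $W_1=P_1/q_1$ and $W_2=P_2/(q_1q_2)$. Take $f_j(p)=(p-a_j)_+$. By (1) and (5), the gain is

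$$\sum_{j=1}^2W_j\left(-\frac\beta N\partial_jH_j-\frac12\mathbb E[h_j^2]\right),$$

where $H_1=\epsilon P_2P_3$ and $H_2=-\epsilon P_1P_3(1-5\beta/6+2\beta P_3/3)$ are the means of $h_1$ and $h_2$. Direct differentiation gives

$$\partial_1H_1=\epsilon P_2P_3\big(s(1-2P_3)+2gP_1\big),\qquad\partial_2H_2=-\epsilon sP_1P_3\big(q_2(1-2P_3)+\beta/6\big).$$

Write $\Lambda=P_1P_2P_3/(q_1q_2)$. As $P_1q_2\le1/(4\beta)$,

$$-\sum_jW_j\partial_jH_j=\epsilon\Lambda\,(\beta s/6-2gP_1q_2)\ge\epsilon\Lambda\beta s/12.$$

Each $h_j$ has a fixed sign and satisfies $|h_j|\le\epsilon/3$, so $W_j\mathbb E[h_j^2]\le\epsilon^2\Lambda/3$. The gain is at least $\Lambda\big(\epsilon\beta^2s/(12N)-\epsilon^2/3\big)$, which gives the result. □

For instance, take the parameters $\beta=0.95$ and $x^0=1$ used in [11], and prices $0.1$, $0.2$ and $1$. Then SAA is inadmissible for every $N$ from $3$ to $38$.

## 5 Out-of-sample performance

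We now allow every distribution on $[0,B]$, and assume throughout that Assumption 2 holds. The plan is to perturb the SAA target in three narrow windows, and to do so only for samples whose target is interior there.

Call $P$ *active* if its support contains an open interval on which $c(0)<\theta_P<c(x^0)$. Any distribution whose support is an interval is active, unless selling everything at once is optimal for it. This is because $\theta_P$ is continuous, exceeds $c(0)$ at the lower endpoint, and is non-positive at the upper endpoint.

### 5.1 Curvature of the weights

Given prices $a_1<a_2<a_3$, we use the notation of Section 2.2 with $f_j(p)=(p-a_j)_+$.

**Definition 8.** *A frame consists of rational prices $a_1<a_2<a_3$, a rational point $\mu^*\in\mathbb R^3$, and rational $\delta,\gamma\in(0,1)$. The intervals $[a_j-\gamma,a_j+\gamma]$ must be disjoint subsets of $[0,B]$, and every member of*

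$$\mathcal K=\{P:|\mu(P)-\mu^*|\le2\delta\}$$

*must satisfy:*

*(i) $c(0)+\gamma\le\theta_P\le c(x^0)-\gamma$ on these three intervals;*

*(ii) $P\big((a_1+\gamma,a_3-\gamma)\big)\ge\gamma$;*

*(iii) $P\big([a_3+2\gamma,B]\big)\ge\gamma$.*

Every active $P^*$ has a frame whose prices lie in its support and for which $|\mu(P^*)-\mu^*|<\delta$. To see this, choose the $a_j$ in its interval with equal spacing $d$. The quantities

$$\theta_P(a_j),\qquad\mu_1-2\mu_2+\mu_3=\mathbb E_P[(d-|\tilde p-a_2|)_+],\qquad\mu_3$$

are affine in $\mu(P)$, and the last two are positive at $P^*$. For small $\delta$ they stay close to their values at $P^*$ throughout $\mathcal K$. The second is at most $d\,P((a_1+\gamma,a_3-\gamma))+\gamma$, and the third is at most $B\,P([a_3+2\gamma,B])+2\gamma$. As $\theta_P$ is 1-Lipschitz, (i)–(iii) hold for small $\gamma$.

Fix a frame. For a width $\omega\le\gamma$ and an integer $T\ge1$, define

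$$\varphi_j(p)=\big(1-|p-a_j|/\omega\big)_+,\qquad W_j(P)=\sum_{t=0}^T\beta^t\,\mathbb E_P[\varphi_j(\tilde m^t)].$$

Let $F$ be the distribution function of $P$. Conditioning on the first time that the maximum is attained gives

$$\mathbb E[\varphi_j(\tilde m^t)]=\int\varphi_j(p)\sum_{s=0}^tF(p-)^sF(p)^{t-s}\,dP(p)\le(t+1)W_j.\tag{6}$$

Where $W_1W_2W_3>0$, put $b_j=\partial_j\log W_j$ and

$$\kappa=\kappa_{31}=\partial_1\partial_3\log(W_3/W_1).$$

The curvature can vanish at particular distributions. The next lemma shows that on $\mathcal K$ it cannot vanish to high order.

**Lemma 9.** *There are $\omega_0,\rho>0$ and an integer $n$ such that the following hold for all $\omega\le\omega_0$, all $T\ge1$, and all $P$ with $W_1W_2W_3>0$.*

*(i) $|\partial^\alpha\log W_j|\le\alpha!\,\rho^{-|\alpha|}$ for $|\alpha|\ge1$.*

*(ii) If $P\in\mathcal K$, then $\sum_{|\alpha|\le n}(\partial^\alpha\kappa)^2\ge1/n$.*

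*Proof.* (i) Extend $\eta\mapsto W_j(P^\eta)$ to complex arguments $z$ with $\|z\|_\infty\le\rho$. For small $\rho$, the density $e^{z\cdot f}/\mathbb E[e^{z\cdot f}]$ has the form $e^u$ with $|u|\le K\rho$, where $K$ depends only on $B$. By (6),

$$|W_j(P^z)-W_j(P)|\le W_j(P)\sum_{t\ge0}(t+1)\beta^t\big(e^{K\rho(t+1)}-1\big).$$

Choose $\rho$ so that the sum is at most $1/2$. Then $\log(W_j(P^z)/W_j(P))$ is holomorphic and bounded by $1$ on the polydisc. Cauchy's estimates give (i).

(ii) Write $W_j=w_j\,\mathbb E[\varphi_j(\tilde p)]$. By (6), $w_j$ is an average over window $j$ of a function that is non-decreasing in $p$ and lies between $1$ and $(1-\beta F(p))^{-2}$. Hence $u=\log(w_3/w_1)$ is non-negative.

Let $P\in\mathcal K$. The term $t=1$ and Definition 8(ii) give $w_3-w_1\ge2\beta\gamma$, so

$$u(P)\ge4\sigma,\qquad\text{where }\sigma=\tfrac14\log\big(1+2\beta\gamma(1-\beta)^2\big).$$

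Now let $\eta$ be one of $(R,0,0)$, $(0,0,R)$ and $(R,0,R)$. The function $\eta\cdot f$ is non-decreasing, and rises by at least $R\gamma$ between $a_3+\gamma$ and $a_3+2\gamma$. By Definition 8(iii),

$$P^\eta\big([0,a_3+\gamma]\big)\le e^{-R\gamma}/\gamma.$$

We can therefore fix $R$, independently of $P$, $\omega$ and $T$, so that $0\le u(P^\eta)\le\sigma$ at these three points. The mixed difference of $u(P^\eta)$ over the square $\eta_1,\eta_3\in[0,R]$, $\eta_2=0$ is then at least $2\sigma$.

On this square, $\log\big(\mathbb E_{P^\eta}[\varphi_3]/\mathbb E_{P^\eta}[\varphi_1]\big)$ is within $4R\omega$ of an affine function of $\eta$. Taking $\omega_0=\min\{\gamma,\sigma/(16R)\}$, we obtain

$$\int_0^R\!\!\int_0^R\kappa\big(P^{(\eta_1,0,\eta_3)}\big)\,d\eta_1\,d\eta_3\ge2\sigma-16R\omega\ge\sigma.\tag{7}$$

Suppose (ii) fails for every $n$. Then there is a sequence of functions $\eta\mapsto\kappa(P^\eta)$, with varying $P$, $\omega$ and $T$, that satisfy (7) and whose derivatives of each order at the origin tend to zero. Part (i) applies at every $P^\eta$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with all derivatives, to a real-analytic function on $\mathbb R^3$. This limit vanishes to infinite order at the origin, so it is zero. That contradicts (7). □

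### 5.2 Construction of the improvement

Set $T=\lceil N^{1/2}\rceil$ and $M=N-\lceil N^{2/3}\rceil$. Let $\bar f$ be the average of $f$ over the first $M$ samples. Let $\psi$ be the indicator of the event $|\bar f-\mu^*|<\delta$, and put $\Phi(P)=\mathbb E_P[\psi]$.

**Lemma 10.** *There are integers $K,\ell\ge1$ such that the following holds for all large $N$ and all $\omega\le\omega_0$. There are functions $h_1,h_2,h_3$ of the sample, with means $H_j$, that vanish when $\psi=0$ and satisfy*

$$|h_j|\le N^K,\qquad W_j\,\mathbb E|h_j|\le N^K\Pi,\qquad-\sum_jW_j\,\partial_jH_j\ge\Pi\tag{8}$$

*for every $P$ on $[0,B]$, where $\Pi=\Phi\,(W_1W_2W_3)^\ell$. The threshold for $N$ does not depend on $\omega$ or $P$.*

*Proof.* We first work where $\Pi>0$, a condition that is preserved by passing from $P$ to $P^\eta$. Since $W_j\partial_jH_j=D_j(W_jH_j)$, we look for $U$ with $-\sum_jD_jU_j\ge\Pi$ and set $H_j=U_j/W_j$.

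Let $U'=(\mu-\mu^*)\Pi$. By (1), $\partial_j\log\Phi=M(\nu_j-\mu_j)$, where $\nu=\mathbb E[\bar f\mid\psi=1]$ satisfies $|\nu-\mu^*|\le\delta$. Using Lemma 9(i),

$$-\sum_jD_jU'_j=\Pi\,\big(M(\mu-\mu^*)\cdot(\mu-\nu)+O(1)\big).$$

The $O(1)$ term is uniform in $N$, $\omega$ and $P$. The scalar product is at least $|\mu-\mu^*|(|\mu-\mu^*|-\delta)$. This is at least $2\delta^2$ outside $\mathcal K$, and at least $-\delta^2/4$ everywhere. For large $N$, the display is thus at least $\Pi$ outside $\mathcal K$ and at least $-N\Pi$ on $\mathcal K$.

Next apply Lemma 2 with $\Psi=-n(N+1)\Pi\,\partial^\alpha\kappa$, and sum over $|\alpha|\le n$. This gives $U''$ with

$$-\sum_jD_jU''_j=n(N+1)\Pi\sum_{|\alpha|\le n}(\partial^\alpha\kappa)^2.$$

The right-hand side is non-negative, and by Lemma 9(ii) it is at least $(N+1)\Pi$ on $\mathcal K$. Hence $U=U'+U''$ satisfies the required inequality.

It remains to find kernels. Derivatives of $b_i$, and derivatives of $W_i^\ell$ divided by $W_i^\ell$, are polynomials in the ratios $\partial^\alpha W_i/W_i$. Their degrees are bounded independently of $\ell$. By the form of the expression in Lemma 2, each term of $U_j$ is therefore a product of a derivative of $\Phi$, the factor $(W_1W_2W_3)^\ell$, at most $\ell_0$ such ratios, and possibly $\mu_j$. Here $\ell_0$ depends only on $n$.

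Take $\ell=\ell_0+1$, so that all denominators in $U_j/W_j$ cancel. Then $H_j$ is a linear combination, with coefficients $O(N)$, of a bounded number of products. Each product contains one derivative of $\Phi$, $\ell-1$ derivatives of $W_j$, $\ell$ derivatives of each other $W_i$, and possibly $\mu_j$. All the orders are bounded, and this expression defines $H_j$ for every $P$.

Now $\Phi$ has kernel $\psi$, and $\mu_j$ has kernel $f_j$. Each $W_i$ has a non-negative kernel that uses $T+1$ samples and is bounded by $(1-\beta)^{-1}$. By (1), if a function has a kernel $h$ using $r$ samples, then its derivative $\partial_i$ has the kernel

$$h(p_1,\dots,p_r)\sum_{s=1}^r\big(f_i(p_s)-f_i(p_{r+1})\big).$$

This uses one more sample, and its absolute value is at most $rB|h|$.

In each product, evaluate the kernels on disjoint blocks of samples, with $\psi$ on the first $M$. This takes $M+O(T)$ samples, which is at most $N$ for large $N$. Summing the products defines $h_j$. Independence of the blocks gives the first two bounds in (8) for every $P$, with $K$ independent of $\omega$.

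Finally, if $\Pi=0$ then (1) gives $|W_j\partial_jH_j|\le NB\,W_j\mathbb E|h_j|=0$. So the third bound holds there too. □

**Theorem 11.** *Let Assumption 2 hold and suppose $c(0)<\beta B$. For each $N$ there is a rule that assigns a target to each sample, such that:*

*(i) the gain is non-negative for every $N$ and every distribution on $[0,B]$;*

*(ii) for each active distribution, the gain is positive for all sufficiently large $N$;*

*(iii) there is an $N_0$ such that, for all $N\ge N_0$, the gain is positive for every distribution with support $[0,B]$.*

*In particular SAA is inadmissible over the distributions on $[0,B]$ for every $N\ge N_0$.*

*Proof.* Fix a frame and take $K$ from Lemma 10. Put $\omega=N^{-K-2}$ and $\epsilon=N^{-2K-3}$, and define

$$y=y_{\mathrm S}+\epsilon\sum_{j=1}^3h_j\varphi_j.$$

We first check that $y$ is a target for large $N$. If $\psi=0$ then $y=y_{\mathrm S}$. If $\psi=1$ then $\hat P\in\mathcal K$, because $|\mu(\hat P)-\bar f|=O(N^{-1/3})$. By Definition 8(i), on the windows $c(y_{\mathrm S})=\theta_{\hat P}$ and $y_{\mathrm S}$ is at least $\gamma/L$ from both bounds. Moreover $y_{\mathrm S}$ decreases there at a rate of at least $(1-\beta)/L$. The perturbation has size at most $N^{-K-3}$ and slope at most $1/N$. So $y$ is non-increasing and takes values in $[0,x^0]$.

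On window $j$, the perturbation changes the integrand of (5) by at least

$$\epsilon h_j\varphi_j\,(\theta_P-\theta_{\hat P})-\tfrac12L\epsilon^2h_j^2\varphi_j.$$

There $\theta_P-\theta_{\hat P}$ is within $\omega$ of $\beta(\mu_j(P)-\mu_j(\hat P))$, whose absolute value is at most $B$. By (6), the terms of (5) with $t>T$ give $\varphi_j$ a total weight of at most $\tau W_j$, where

$$\tau=\sum_{t>T}(t+1)\beta^t.$$

This tends to zero faster than any power of $N$. Using (1) and (8), the gain is at least

$$\epsilon\Pi\left(\frac\beta N-3N^K\big((1+\tau)(\omega+L\epsilon N^K)+\tau B\big)\right)\ge\frac{\beta\epsilon}{2N}\,\Pi.\tag{9}$$

This holds for all $P$ once $N$ exceeds a threshold that depends on the frame but not on $P$. Below the threshold we use $y_{\mathrm S}$.

There are countably many frames. Average their targets with fixed positive weights that sum to one. The average is a target, and (5) is concave in $y$, so its gain is at least the average of the gains. This proves (i).

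For an active $P$, take the frame constructed after Definition 8. Each $W_j(P)$ is positive because $a_j$ is in the support. Also $\Phi(P)\to1$ by the law of large numbers. Now (9) gives (ii).

Since $c(0)<\beta B$, a distribution with support $[0,B]$ and mean close enough to $B$ is active. Take its frame. For large $N$, the set of samples with $\psi=1$ is non-empty and relatively open. Every distribution with support $[0,B]$ then has $\Phi>0$ and $W_1W_2W_3>0$, and (9) gives (iii). □

The condition $c(0)<\beta B$ is necessary. If it fails, then $\theta_P\le c(0)$ for every $P$. SAA then sells everything at once, which is optimal.

## 6 An example in which model predictive control dominates

The improvements above are small, but domination can also be large. We use the finite-horizon version of SOC with undiscounted, stage-dependent rewards and $\Xi=[0,1]$. The rewards are convex in the noise, as required for the distributionally robust interpretation of MPC in [11, Theorem 1].

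Fix $\lambda\in(0,1)$. At the first stage choose $(s,z)\in[0,1]^2$ and receive $-\lambda s^2/2$. At the second stage observe $\xi$, choose $u\in[-1,1]$, and receive

$$s\big(2u\xi-u^2-(1-\lambda)(\xi-z)^2\big)+\xi^2.$$

At the third stage observe $\xi'$ and receive $-2su\xi'$. One can regard $s$ as a trading capacity and $u$ as a position that is opened at one price and closed at the next.

**Proposition 12.** *Given $K>1$ and $N^*\ge3$, let $\lambda=4/(9KN^*)$. For every $N$ with $3\le N\le N^*$, and every distribution on $[0,1]$ other than a point mass, the regret of MPC is positive and the regret of SAA is at least $K$ times as large.*

*Proof.* For a model with mean $\hat m$ and variance $\hat\sigma^2$, the optimal policy is $s=\hat\sigma^2$, $z=\hat m$ and $u=\xi-\hat m$. Only $s$ matters when $\hat\sigma^2=0$. Let $P$ have mean $m$, variance $\sigma^2$ and fourth central moment $m_4$. The value of this policy under $P$ is

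$$\mathbb E[\tilde\xi^2]+s\big(\lambda\sigma^2-(2-\lambda)(\hat m-m)^2\big)-\lambda s^2/2.$$

It falls short of the optimal value by

$$\tfrac\lambda2(s-\sigma^2)^2+(2-\lambda)\,s\,(\hat m-m)^2.$$

The MPC model has no variance, so it takes $s=0$ and has regret $\lambda\sigma^4/2$. For SAA, expanding the sample moments and using $m_4\ge\sigma^4$ gives

$$\mathbb E\big[\hat\sigma^2(\hat m-m)^2\big]=\frac{(N-1)\big(m_4+(N-3)\sigma^4\big)}{N^3}\ge\frac{(N-1)(N-2)}{N^3}\,\sigma^4\ge\frac{2\sigma^4}{9N}.$$

The ratio of the regrets is therefore at least $4/(9\lambda N)\ge K$. □

SAA buys capacity for a trade whose profit depends on knowing the mean, and makes no allowance for the error in its estimate. The fourth moment increases the loss, which agrees with the role of tails found in [11]. Here, however, MPC wins whatever the shape of the distribution. Proposition 1 rules out such an example with two stages and unique SAA solutions.

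## 7 Discussion

For two-stage problems with unique SAA solutions, every departure from SAA must lose for some distribution. This property does not carry over to dynamic programming. It fails at all large sample sizes for smooth, nondegenerate finite-outcome problems with non-zero curvature, and for the inventory problem with bounded prices whenever storage can pay. In the first case the better rule solves the same dynamic program with different scenario probabilities.

Theorems 4 and 11 are existence results, and we have not computed their thresholds $N_0$. The gain guaranteed by Theorem 4 has order $N^{-2}$, which is consistent with the first-order impossibility results [12, 13]. The bound (9) is far smaller. Proposition 7 gives an explicit improvement for small samples, and Proposition 12 gives a large one, but each concerns a particular family of problems.

Theorem 11 also needs bounded prices, so that the samples reserved for the kernels cannot move the SAA target to a constraint. It does not cover the exponential and log-normal distributions studied in [11]. We do not know whether SAA is admissible for SIC over all price distributions with a finite mean.
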